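# The Approximation Threshold of Sliced Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein barycenters are widely used as a tractable replacement for Wasserstein barycenters. We determine how well they can be approximated in polynomial time. For barycentric weights $\beta$, let $\rho=\min\{2,1/\max_p\beta_p\}$. The sliced multi-marginal cost of Cohen et al. estimates the optimal barycenter cost within the factor $\rho$, and one of the inputs is always a $\rho$-approximate barycenter. We prove that, for every fixed rational $\beta$, achieving any smaller constant factor is NP-hard (i) for barycenters with unrestricted support, when the dimension is part of the input, and (ii) for $N$-point barycenters, already in the plane. In particular, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm for averaging two point clouds has a better constant guarantee than returning one of them. The Wasserstein barycenter of the same two clouds is found exactly by solving one assignment problem.

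## 1 Introduction

The optimal cost of a Wasserstein barycenter equals the value of a multi-marginal transport problem [1]. The complexity of this problem is well understood. For a fixed number of discrete measures it is a linear program of polynomial size, and it can also be solved in polynomial time in fixed dimension [3]. It is NP-hard when both parameters grow [4], but even then it has a polynomial-time approximation scheme [21]. Prescribing the number of atoms makes it NP-hard for three planar measures [7].

Sliced barycenters were introduced to make such averaging cheap [5, 19]. They replace the Wasserstein distance by an average over one-dimensional projections. Cohen et al. [9] supplied the corresponding multi-marginal object, the sliced multi-marginal Wasserstein distance $\mathcal{SMW}$. They showed that it can be estimated by sorting, and that minimizing it over one marginal gives the sliced barycenter of the others.

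Two questions remain. How accurately does $\mathcal{SMW}^2$ predict the cost of a sliced barycenter, and can the minimization itself be carried out efficiently? Equality of the two costs cannot hold in general, since sliced Wasserstein space is not a length space [18]. Existing algorithmic results concern descent, convergence to critical points and sufficient conditions for optimality [5, 10, 20]. We know of no earlier hardness result for sliced barycenters.

In this paper, we answer both questions with the same constant, $\rho=\min\{2,1/\max_p\beta_p\}$. The barycenter cost always lies between $\mathcal{SMW}^2$ and $\rho\,\mathcal{SMW}^2$, and we prove that it is NP-hard to tell which end of this interval it is close to. This holds (i) for every fixed number of measures, starting from two, (ii) for the convex problem over all probability measures, and (iii) in the plane for the $N$-point problem solved in practice. In the worst case, slicing therefore makes barycentric averaging harder.

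The main tool is a *mask*: a heavy, dense measure added to every input. Differences between the inputs become almost free wherever the projection of the mask covers them. This lets us select which parts of the data matter in which directions, although the directions are uniformly distributed.

## 2 Background

Fix $P\ge2$ and positive rational weights $\beta_1,\dots,\beta_P$ with sum one. An *$N$-point cloud* is the uniform probability measure on a multiset of $N$ points. All measures have finite second moments.

For finite measures of equal mass, $\mathcal W^2$ denotes the optimal quadratic transport cost. We use three standard properties. It is subadditive under addition of pairs of measures, it does not increase under convolution with a common probability measure, and it is lower semicontinuous under weak convergence.

**Sliced transport.** Write $\mu^g$ for the image of $\mu$ under $x\mapsto g\cdot x$, and $\Theta$ for the uniform law on the unit sphere of $\mathbb R^d$. Then
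$$
\mathcal{SW}^2(\mu,\nu)=\int\mathcal W^2(\mu^\theta,\nu^\theta)\,d\Theta(\theta).
$$
The quantity $\mathcal{SMW}^2$ is the average over $\theta$ of the multi-marginal barycentric cost of $\mu_1^\theta,\dots,\mu_P^\theta$. By [9, Proposition 3],
$$
\mathcal{SMW}^2=\frac12\sum_{p,p'}\beta_p\beta_{p'}\,\mathcal{SW}^2(\mu_p,\mu_{p'}).\tag{1}
$$
We also use $\mathcal D^2(\mu,\nu)=\mathbb E\,\mathcal W^2(\mu^g,\nu^g)$, where $g$ is standard Gaussian. It satisfies $\mathcal D^2=d\,\mathcal{SW}^2$ and $\mathcal D\le\mathcal W$.

**Barycenters.** Given $N$-point clouds $\mu_1,\dots,\mu_P$, let
$$
\mathcal F(\mu)=\sum_p\beta_p\,\mathcal{SW}^2(\mu,\mu_p).
$$
Let $\mathrm{OPT}$ be the infimum of $\mathcal F$ over all probability measures, as in [9]. Let $\mathrm{OPT}_N$ be its infimum over $N$-point clouds, as in [5, 19]. To approximate one of these values within a factor $c$ is to output a number between the value and $c$ times the value.

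## 3 The Complexity of Sliced Barycenters

### 3.1 What the Multi-Marginal Cost Guarantees

**Proposition 1.** *With $\rho=\min\{2,1/\max_p\beta_p\}$,*
$$
\mathcal{SMW}^2\le\mathrm{OPT}\le\mathrm{OPT}_N\le\min_p\mathcal F(\mu_p)\le\rho\,\mathcal{SMW}^2 .
$$
*For every $\varepsilon>0$, a randomized polynomial-time algorithm approximates both optimal values, and finds a solution of both problems, within the factor $\rho+\varepsilon$. If $\max_p\beta_p\ge1/2$, an input of largest weight is a $\rho$-approximate solution.*

This is an elementary variance computation. Analogous guarantees are known for Wasserstein barycenters [6, 16], where they can be improved to $1+\varepsilon$ [21]. Our main results show that no constant improvement is possible after slicing.

### 3.2 Matching Hardness

**Theorem 2.** *Fix $\beta$ and $0<\varepsilon<(\rho-1)/2$. Given $N$-point clouds $\mu_1,\dots,\mu_P$ in $\mathbb R^d$, with integer coordinates bounded by a polynomial in $N$, it is NP-hard to distinguish*
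$$
\mathrm{OPT}_N\le(1+\varepsilon)\,\mathcal{SMW}^2\qquad\text{from}\qquad\mathrm{OPT}\ge(\rho-\varepsilon)\,\mathcal{SMW}^2 .
$$
*Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within the factor $\rho-\varepsilon$, or outputs a finitely supported $\mu$ with $\mathcal F(\mu)\le(\rho-\varepsilon)\mathrm{OPT}$.*

**Theorem 3.** *If $\mathrm{OPT}$ is replaced by $\mathrm{OPT}_N$ and the output is required to be an $N$-point cloud, then Theorem 2 holds with $d=2$.*

The reductions are deterministic, and they also exclude randomized algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Their negative instances show, without any complexity assumption, that $\rho$ is the best constant in $\mathrm{OPT}\le\rho\,\mathcal{SMW}^2$. For equal weights the threshold is $2$ for every $P\ge2$.

## 4 Hiding a Barycenter with Masks

We now describe the two reductions. All proofs are in Appendix A.

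### 4.1 Realizing a Euclidean Configuration

Fix a norm $\|\cdot\|$ on $\mathbb R^2$ induced by an inner product, and nonzero vectors $q_1,\dots,q_P\in\mathbb Z^2$. Put $q_0=0$ and $Q=\max_p|q_p|$, where $|\cdot|$ is the standard norm. We build clouds that behave like the points $q_1,\dots,q_P$. A measure behaving like $q_0$ will exist only if a given instance of an NP-complete problem has a witness.

**Definition 4.** Fix a class of competitors, either all probability measures or all $N$-point clouds. A polynomial-time reduction *realizes $q$ with error $\eta$* if it maps every sufficiently large instance to clouds $\mu_1,\dots,\mu_P$ as in Theorem 2, together with an explicit scale $\tau>0$, such that the following hold.

* **(R1)** $\big|\tau^{-1}\mathcal{SW}^2(\mu_p,\mu_{p'})-\|q_p-q_{p'}\|^2\big|\le\eta$ for $1\le p,p'\le P$.
* **(R2)** If a witness exists, some $N$-point cloud $\mu_0$ has $\tau^{-1}\mathcal{SW}^2(\mu_0,\mu_p)\le\|q_p\|^2+\eta$ for all $p$.
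* **(R3)** If a competitor $\mu$ has $\tau^{-1}\mathcal F(\mu)<\min_{j\ge1}\sum_p\beta_p\|q_j-q_p\|^2-\eta$, then a witness exists. If $\mu$ is given as a list of rational atoms, a witness can be found in polynomial time.

**Proposition 5.** *Suppose that, for some such norm, every $q$ can be realized with every error $\eta>0$. Then the conclusions of Theorem 2 hold for that class of competitors.*

### 4.2 Barycenters with Unrestricted Support

In this subsection $\|q\|^2=\mathbb E[a_1^8(a\cdot q)^2]$, where $a$ is standard Gaussian in $\mathbb R^2$.

**A gadget of constant size.** Let $H,K,M$ be large integers, and put $z_p=He_1+q_p$ for $0\le p\le P$. Let $\ell_j$, for $j\in\{0,\dots,20\}^2$, be the tensor-product Lagrange polynomials of this grid. Choose an integer $A\ge\max_{j,p}|\ell_j(z_p)|$ and define
$$
\alpha_p=\delta_{z_p}+\sum_j\big(A-\ell_j(z_p)\big)\delta_j .
$$
By Lagrange interpolation, these nonnegative measures have the same moments of orders $0,\dots,20$. We call $\delta_{z_p}$ the *exposed* part and the remainder the *ballast*.

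Let $B=K^{-1}\mathbb Z^2\cap[0,20]^2$, and let $\upsilon$ be the uniform law on $[-1,1]^8$. With $\sigma=H^{-2}$, let $\chi$ be the law of $\sigma(U_1+\dots+U_{12})/12$ for independent $U_i\sim\upsilon$. On $\mathbb R^2\times\mathbb R^8$, with coordinates $(z,u)$, set
$$
\lambda_p=\alpha_p\otimes\chi+M\sum_{z\in B}\delta_z\otimes\upsilon .
$$
The second term is the mask. Stretching the variable $u$ turns the sliced distance, after normalization, into
$$
\Lambda^2(\lambda,\lambda')=\mathbb E_a\int_{\mathbb R^8}\mathcal W^2\big(\lambda^{(a,w)},\lambda'^{(a,w)}\big)\,dw .
$$

**Proposition 6.** *For every $\eta>0$ one can choose $H,K,M$ so that the following hold with $V=(2H)^8/8!$.*

*(a) $\Lambda^2(\lambda_p,\lambda_{p'})\le V(\|q_p-q_{p'}\|^2+\eta)$ for $0\le p,p'\le P$.*

*(b) Let $\lambda$ have the same mass as the $\lambda_p$ and be supported on $(B\cup\{z_1,\dots,z_P\})\times[-1,1]^8$. There is a probability vector $(m_1,\dots,m_P)$ such that*
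$$
\Lambda^2(\lambda,\lambda_p)\ge V\Big(\sum_jm_j\|q_j-q_p\|^2-\eta\Big),\qquad1\le p\le P .
$$
*If $\lambda=\lambda_j$, one can take $m_j=1$.*

It remains to forbid all other values of $z$ unless a formula is satisfiable. A good competitor will have to reproduce the moments of the inputs up to order four, so these moments can enforce constraints. However, the low-order moments must not reveal whether $z_0$ is being used.

**Encoding a witness.** We need an encoding that can be verified four bits at a time, although any ten of its bits are independent of the witness. This idea comes from zero-knowledge proofs and private circuits [11, 14, 15]. Broadbent and Grilo [8] use it to prove hardness of a quantum marginal consistency problem. We give an elementary construction of the version needed here.

**Proposition 7.** *From a Boolean circuit $\Gamma(b,x)$ one can construct in polynomial time a system of at most $n$ checks on strings $y\in\{0,1\}^n$. Each check involves at most four bits, and $n$ is at least the number of gates. For each accepted pair $(b,x)$ one can also construct in polynomial time a multiset $\mathrm{Enc}(b,x)\subset\{0,1\}^n$, of size independent of the pair. These have the following properties.*

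*(a) Every $y\in\mathrm{Enc}(b,x)$ begins with $b$ and passes all checks.*

*(b) From any $y$ that begins with $b$ and passes all checks, one can compute in polynomial time an $x$ such that $\Gamma$ accepts $(b,x)$.*

*(c) For every set $I$ of at most $10$ coordinates, there is a set $J$ of at most $20$ coordinates of $b$ such that the law of $y_I$, for $y$ uniform in $\mathrm{Enc}(b,x)$, depends on the accepted pair only through $b_J$.*

Attaching these encodings to the points of the gadget gives the first reduction.

**Proposition 8.** *With all probability measures as competitors, every $q$ can be realized with every error $\eta>0$ by a reduction from satisfiability.*

### 4.3 Point Clouds in the Plane

For $N$-point competitors, the indivisibility of atoms replaces the moment constraints. Let $\theta_1,\dots,\theta_5$ be the unit vectors in the directions
$$
(1,0),\quad(0,1),\quad(1,1),\quad(1,2),\quad(1,3),
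$$
and now put $\|q\|^2=(\theta_4\cdot q)^2+(\theta_5\cdot q)^2$.

Reconstructing a lattice set from three projections is NP-hard [12]. We need a version that controls the position of one distinguished point. Its proof uses cycles like those in the classical reduction to three-dimensional matching [13]. Here $o(1)$ refers to growing instance size.

**Proposition 9.** *Fix $q$ and an integer $G>4Q$. There is a constant $R$ with the following property. From an exact cover instance one can compute in polynomial time an integer $S\to\infty$, points $z_p=q_p+o(1)$ for $0\le p\le P$, and sets $A_1,\dots,A_P\subset S^{-1}\mathbb Z^2$ in the disc $\{|x|\le R\}$, such that:*

*(a) the $A_p$ have the same projections on $\theta_1,\theta_2,\theta_3$, counted with multiplicity;*

*(b) $A_p$ consists of $z_p$ and of points $x$ with $\theta_4\cdot x\le-2G$ and $\theta_5\cdot x\le-2G$;*

*(c) if an exact cover exists, there is a further set $A_0$ with all these properties;*

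*(d) if a multiset with the projections in (a) contains none of $z_1,\dots,z_P$, an exact cover can be read from it in polynomial time.*

The mask is now a large circle with five antipodal pairs of slits. Three wide pairs enforce the projections in (a). Two narrow pairs expose only the distinguished point.

**Proposition 10.** *With $d=2$ and $N$-point clouds as competitors, every $q$ can be realized with every error $\eta>0$ by a reduction from exact cover.*

Theorem 2 follows from Propositions 5 and 8, and Theorem 3 from Propositions 5 and 10.

## 5 Conclusion

We determined the polynomial-time approximation threshold of sliced Wasserstein barycenters for every fixed rational weight vector. The sliced multi-marginal cost is an optimal efficient estimate of the barycenter cost, and the best input is an optimal efficient approximation of the barycenter.

These are worst-case statements. The constructed clouds are large, and their mutual distances are polynomially small compared with their diameters. The results therefore leave room for algorithms with a fixed additive error, and for guarantees on regular data. They also do not cover unrestricted barycenters in fixed dimension.

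## A Proofs

### A.1 The Upper Bound: Proposition 1

Let $\Phi_\mu(\theta,t)$ be the $t$-quantile of $\mu^\theta$. The map $\mu\mapsto\Phi_\mu$ is an isometry from $\mathcal{SW}$ into $L^2(\Theta\otimes dt)$. Put $\bar\Phi=\sum_p\beta_p\Phi_{\mu_p}$ and $E_p=\|\Phi_{\mu_p}-\bar\Phi\|_{L^2}^2$. By (1) and the variance identity,
$$
\mathcal{SMW}^2=\sum_p\beta_pE_p,\qquad\mathcal F(\mu)=\mathcal{SMW}^2+\|\Phi_\mu-\bar\Phi\|_{L^2}^2 .
$$
This gives the lower bound and $\min_p\mathcal F(\mu_p)\le2\,\mathcal{SMW}^2$.

Let $\beta_1$ be a largest weight. Applying Cauchy–Schwarz to $\beta_1(\Phi_{\mu_1}-\bar\Phi)=-\sum_{p>1}\beta_p(\Phi_{\mu_p}-\bar\Phi)$ gives
$$
\beta_1^2E_1\le(1-\beta_1)(\mathcal{SMW}^2-\beta_1E_1).
$$
Hence $\mathcal F(\mu_1)\le\mathcal{SMW}^2/\beta_1$.

For the algorithm it suffices to estimate pairwise distances with small relative error. Let $\mu,\nu$ have atoms $x_i,y_j$, and put $Y=\mathcal W^2(\mu^g,\nu^g)$. Projecting an optimal matching gives $\mathbb EY^2\le3\mathcal W^4(\mu,\nu)$. By a union bound, with probability at least $1/2$ we have $|g\cdot(x_i-y_j)|\ge|x_i-y_j|/(2N^2)$ for all $i,j$. Thus $\mathbb EY\ge\mathcal W^2(\mu,\nu)/(8N^4)$. By Chebyshev's inequality, $O(N^8/\varepsilon^2)$ random projections suffice. ∎

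### A.2 From Realization to Hardness: Proposition 5

We first choose nonzero integer vectors such that
$$
\sum_p\beta_pq_p=0,\qquad\min_{p\ge1}\|q_p\|^2\ge(\rho-1-\varepsilon/2)\,v,\qquad\text{where }v=\sum_p\beta_p\|q_p\|^2 .
$$
If the largest weight satisfies $\beta_1\ge1/2$, take $q_1=(1-\beta_1)e_1$ and $q_p=-\beta_1e_1$ for $p>1$. Then $\min_{p\ge1}\|q_p\|^2/v=1/\beta_1-1$.

Otherwise there is a closed planar polygon with side lengths $\beta_p$. Its sides give $\|\cdot\|$-unit vectors with $\sum_p\beta_pq_p=0$, for which the ratio is $1$. Approximate them by rational vectors satisfying the same linear relation. In both cases, clear denominators.

By (1) and (R1), $|\tau^{-1}\mathcal{SMW}^2-v|\le\eta$. If a witness exists, (R2) gives $\tau^{-1}\mathrm{OPT}_N\le v+\eta$. Since $\sum_p\beta_p\|q_j-q_p\|^2=v+\|q_j\|^2$, (R3) shows that any competitor with
$$
\tau^{-1}\mathcal F(\mu)<(\rho-\varepsilon/2)v-\eta
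$$
yields a witness. For small $\eta$ this proves the gap statement. It also shows that a $(\rho-\varepsilon)$-approximate value decides the instance, and that a $(\rho-\varepsilon)$-approximate solution yields a witness whenever one exists. ∎

### A.3 The Masked Gadget: Proposition 6

**Lemma 11.** *Let a finite measure $\xi$ on $\mathbb R$ have density at least $c>0$ on a compact interval $I$ of positive length. If $\gamma,\gamma'$ have equal mass and are supported in $I$, then $\mathcal W^2(M\xi+\gamma,M\xi+\gamma')\to0$ as $M\to\infty$.*

*Proof.* By subadditivity we may assume that $\xi$ is $c$ times Lebesgue measure on $I$. If $\gamma$ has mass $m$, the two quantile functions differ by at most $m/(Mc)$. The cost is therefore at most $(Mc|I|+m)\,m^2/(Mc)^2$. ∎

**Lemma 12.** *Let $\gamma,\gamma'$ be measures on $[-s,s]$ with equal moments of orders $0,\dots,10$. With $C$ depending only on $\sigma$ and their mass,*
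$$
\mathcal W^2(\gamma*\chi^w,\gamma'*\chi^w)\le Cs^2\min\{1,(s/|w|)^9\}.
$$

*Proof.* The bound $Cs^2$ holds before convolution, so assume $|w|\ge s$. The coordinates of $\chi$ are independent and have densities in $W^{11,1}$. Differentiating the convolution factor with the largest $|w_i|$ shows that the density $f$ of $\chi^w$ satisfies $\|f^{(11)}\|_1\le C|w|^{-11}$.

Taylor's formula in $L^1$ and the equality of moments give $\|f*(\gamma-\gamma')\|_1\le C(s/|w|)^{11}$. Both convolutions are supported in an interval of length $C|w|$. Leave their common mass in place and couple the remainder arbitrarily. ∎

**Proof of (a).** Removing the mask and applying Lemma 12 gives
$$
\mathcal W^2\big(\lambda_p^{(a,w)},\lambda_{p'}^{(a,w)}\big)\le C_H|a|^2\min\{1,(|a|/|w|)^9\}.\tag{2}
$$
This bound is integrable in $(a,w)$ and independent of $K$ and $M$. In particular, the region $|w|_1\le|a|/K$ contributes at most $C_HK^{-8}$ to $\Lambda^2$.

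Suppose that $|w|_1>|a|/K$. The density of $\upsilon^w$ is locally bounded below on $(-|w|_1,|w|_1)$. Its translates by $a\cdot z$ overlap for neighbouring $z\in B$. Hence the projected mask has a density that is locally bounded below on an open interval containing the support of the projected ballast. Match the exposed parts by translation and apply Lemma 11 to the rest. As $M\to\infty$, the upper limit of the cost is at most $(a\cdot(q_p-q_{p'}))^2$.

If also $(1-\sigma)|w|_1>H|a_1|+Q|a|$, the interval contains the projected exposed parts too, and the limit is zero. By (2) and the reverse Fatou lemma,
$$
\limsup_{M\to\infty}\Lambda^2(\lambda_p,\lambda_{p'})\le V\,\mathbb E\Big[\Big(\frac{|a_1|+Q|a|/H}{1-\sigma}\Big)^8\big(a\cdot(q_p-q_{p'})\big)^2\Big]+C_HK^{-8}.
$$
The expectation tends to $\|q_p-q_{p'}\|^2$ as $H\to\infty$. Choose $H$, then $K$, then $M$.

**Proof of (b).** We prove this for all large $H$, uniformly in $K$, $M$ and $\lambda$. Restrict the integral over $w$ to
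$$
\Omega_a=\{w:|w|_1\le H|a_1|-(30+15Q)|a|\},
$$
which has volume
$$
|\Omega_a|=V\Big(|a_1|-\frac{(30+15Q)|a|}{H}\Big)_+^8 .
$$
Let $\lambda_p^\circ$ be $\lambda_p$ with its exposed part replaced by $\delta_{(z_p,0)}$. On $\Omega_a$ this changes the projected distance by at most $\sigma|w|_1\le|a|/H$.

By symmetry assume $a_1>0$. Put
$$
t_0=Ha_1-15Q|a|,\qquad s_j=a\cdot z_j,\qquad\Delta_j=|s_j-s_p| .
$$
Then $\Delta_j\le2Q|a|$ and $s_j-t_0\ge14Q|a|$. For $w\in\Omega_a$, all of $B\times[-1,1]^8$ projects into $(-\infty,t_0]$.

Let $f$ be the squared distance to $(-\infty,t_0]\cup\{s_p\}$. This set contains the projected support of $\lambda_p^\circ$. We claim that
$$
f(s_j+t)+f(s_j-t)\ge2\Delta_j^2\qquad(t\ge0).\tag{3}
$$
If $t\le3\Delta_j$, then $s_p$ is a nearest point for both arguments, and the sum equals $2\Delta_j^2+2t^2$. If $t>3\Delta_j$, the first term alone is at least $4\Delta_j^2$.

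Write the part of the $z$-marginal of $\lambda$ outside $B$ as $\sum_{j\ge1}m_j\delta_{z_j}$. Mass at $(z_j,u)$ pays at least $f(s_j+w\cdot u)$ per unit. Since $\Omega_a=-\Omega_a$, inequality (3) shows that its integrated cost is at least $|\Omega_a|\Delta_j^2$ per unit.

If $\sum_jm_j<1$, the unit atom at $s_p$ must also receive mass at least $1-\sum_jm_j$ from $(-\infty,t_0]$. This costs at least $(14Q|a|)^2\ge\Delta_1^2$ per unit, so we add the deficit to $m_1$. If $\sum_jm_j>1$, we scale $m$ down. In either case we obtain a probability vector, independent of $a$ and $p$, such that
$$
\int_{\Omega_a}\mathcal W^2\big(\lambda^{(a,w)},(\lambda_p^\circ)^{(a,w)}\big)\,dw\ge|\Omega_a|\sum_jm_j\big(a\cdot(q_j-q_p)\big)^2 .
$$
Minkowski's inequality now gives
$$
V^{-1/2}\Lambda(\lambda,\lambda_p)\ge\Big(\sum_jm_j\,\mathbb E\Big[\frac{|\Omega_a|}{V}\big(a\cdot(q_j-q_p)\big)^2\Big]\Big)^{1/2}-\frac{(\mathbb E\,a_1^8|a|^2)^{1/2}}{H}.
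$$
The expectations in the sum tend to $\|q_j-q_p\|^2$ as $H\to\infty$, which proves (b). ∎

### A.4 The Encoding: Proposition 7

**Checks.** Introduce a variable for each gate. Acceptance becomes a system of equations of degree at most two over $\mathbb F_2$, in $b$ and in variables $v$ that include $x$. Write each $v_i$ as a sum of $21$ *shares*. Call the shares and the bits of $b$ *primary bits*.

After substitution, each equation says that a sum of $s$ terms vanishes, where each term is a constant or a product of at most two primary bits. Add zero terms so that $s>10$. Introduce a *term bit* for each term, with a check that it has the correct value.

For each equation take an $s\times s$ grid graph. Put the term bits at the vertices of its top row, and introduce a bit for each edge. At each vertex, check that the incident edge bits and the term bit, if present, sum to zero.

The string $y$ consists of all these bits. Each check involves at most four bits, and there are no more checks than bits. Summing the vertex checks of a grid recovers its equation, which proves (b).

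**Random encoding.** An accepted pair $(b,x)$ determines $v$. Choose the first $20$ shares of each $v_i$ uniformly at random. This determines the last share and all term bits.

Each grid is connected and its term bits sum to zero, so its vertex checks have a solution. Compute one, and add the boundaries of a uniformly random set of bounded faces. These boundaries form a basis of the cycle space, so the result is uniform among all solutions. Property (a) holds.

**Local laws.** Fix $I$ with $|I|\le10$. Call a grid column *broken* if it contains an edge in $I$. Some row contains no edge in $I$, so the top vertices of the unbroken columns are connected by paths avoiding $I$.

Consider two assignments of a grid's term bits, both with sum zero, that agree on the broken columns. They differ at an even number of top vertices of unbroken columns. Pair these vertices and add connecting paths that avoid $I$. This is a bijection between the two sets of edge solutions, and it preserves the edge bits in $I$.

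Thus the conditional law of the edge bits in $I$ depends only on the term bits of the broken columns. There is at most one broken column for each edge in $I$. It follows that the law of $y_I$, given the primary bits, depends only on a fixed set of at most $20$ of them. Any $20$ shares are independent and uniform, whatever $(b,x)$ is. This proves (c) for the random encoding.

**Polynomial support.** Ten edges border at most $20$ faces, and $20$ shares depend on at most $400$ free shares. We may therefore draw the face bits and the free shares from two independent families of $400$-wise independent uniform bits, without changing the law of any $y_I$. Such families have explicit sample spaces of polynomial size [2]. Enumerating them gives $\mathrm{Enc}(b,x)$. ∎

### A.5 Unrestricted Barycenters: Proposition 8

Fix the gadget of Proposition 6, and let $\mathfrak m$ be the mass of its measures. Constants may depend on the gadget but not on the formula $\varphi$. All measures, including competitors, are scaled to mass $\mathfrak m$. We obtain error $2\eta$, which suffices because $\eta$ is arbitrary.

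**Construction.** Choose an integer $m$ such that
$$
\mathcal Z:=B\cup\{z_0,\dots,z_P\}\subset K^{-1}\{-m,\dots,m\}^2 .
$$
Let $b=(b^1,b^2)$ consist of two strings of $2m$ bits, and define the affine map
$$
\zeta(b)=K^{-1}\Big(\sum_ib^1_i-m,\ \sum_ib^2_i-m\Big).
$$
Let $\Gamma(b,x)$ accept if $\zeta(b)\in B\cup\{z_1,\dots,z_P\}$, or if $\zeta(b)=z_0$ and $x$ satisfies $\varphi$. The two cases are disjoint because $q_p\ne0$ for $p\ge1$ and $H$ is large. Apply Proposition 7.

For $z\in\mathcal Z$, define a law $\mathcal E_z$ on $\{0,1\}^n$ by drawing $b$ uniformly from $\zeta^{-1}(z)$ and then $y$ uniformly from $\mathrm{Enc}(b,x)$. For $z\ne z_0$ use $x=0$. For $z=z_0$ use a satisfying assignment. Statements involving the index $0$ are made only when $\varphi$ is satisfiable.

Put $\kappa=n^{-2}$, $L=n^{20}$ and $d=n+10$. Write points of $\mathbb R^d$ as $(\kappa y,z,Lu)$, with $y\in\mathbb R^n$. Let $\tilde\lambda_p$ be the measure given in these coordinates by $\lambda_p(dz,du)\,\mathcal E_z(dy)$. Writing a Gaussian direction as $g=(h,a,w/L)$, define
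$$
\Lambda_n^2(\mu,\nu):=(2\pi)^4L^8\,\mathcal D^2(\mu,\nu)=\mathbb E_{h,a}\int_{\mathbb R^8}e^{-|w|^2/(2L^2)}\,\mathcal W^2(\mu^g,\nu^g)\,dw .\tag{4}
$$

To obtain clouds, replace each uniform variable on $[-1,1]$ used in $\upsilon$ and $\chi$ by the midpoint of its cell in a partition into $L^6$ equal cells. This moves points by $O(L^{-5})$, and so changes $\Lambda_n$-distances by $O(1/L)$.

The resulting weights have a common denominator of polynomial size, and so do the coordinates. After normalization we obtain $N$-point clouds $\mu_p$ with a common polynomial $N\ge L$. Those with $p\ge1$ are computable in polynomial time. Set
$$
\tau=\frac{V}{(2\pi)^4L^8\,d\,\mathfrak m}.
$$
A final dilation makes the coordinates integers and rescales $\tau$. It thus suffices to prove (R1)–(R3) for $V^{-1}\Lambda_n^2$ and the measures $\tilde\lambda_p$, with error $\eta+o(1)$ as $n\to\infty$.

**Removing the $y$-coordinates.** Restrict (4) to $|w|\le T$ and take its square root. By Minkowski's inequality, setting the $y$-coordinates of $\mu$ to zero changes this quantity by at most
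$$
CT^4\Big(\int\kappa^2|y|^2\,d\mu\Big)^{1/2}.\tag{5}
$$
For $\mu=\tilde\lambda_p$ and fixed $T$, this tends to zero.

Suppose that, along a sequence of formulas with $n\to\infty$, we have $\int\kappa^2|y|^2d\mu\to0$ and the $(z,u)$-marginals of $\mu$ converge weakly to $\lambda$. Apply (5), lower semicontinuity and Fatou's lemma, and then let $T\to\infty$. This gives
$$
\liminf\Lambda_n^2(\mu,\tilde\lambda_p)\ge\Lambda^2(\lambda,\lambda_p).\tag{6}
$$

**Proof of (R1) and (R2).** By Proposition 7(c), the mean over $\mathrm{Enc}(b,x)$ of a monomial in $y$ of degree at most $10$ is a multilinear polynomial in $b$ of degree at most $20$. The same polynomial serves for all accepted pairs.

We next symmetrize, as in [17]. For a uniform string of $2m$ bits with sum $t$, a product of $j$ distinct bits has mean $\binom tj/\binom{2m}j$, which is a polynomial of degree $j$ in $t$. Hence the mean of our monomial under $\mathcal E_z$ is a polynomial in $z$ of degree at most $20$. The measures $\int\mathcal E_z\,d\alpha_p(z)$ therefore have equal moments up to order $10$.

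The mask part of $\tilde\lambda_p$ does not depend on $p$. The remainder projects to $\gamma_p*\chi^w$, where $\gamma_p$ is the image of $\int\mathcal E_z\,d\alpha_p(z)$ under the affine map $y\mapsto\kappa h\cdot y+a\cdot\zeta(b)$. Lemma 12 applies with $s=C(|a|+\kappa|h|_1)$. So the region $|w|>T$ contributes at most $C\,\mathbb E[s^{11}]/T=O(1/T)$ to (4), uniformly in $n$. Together with (5), this gives
$$
\limsup\Lambda_n^2(\tilde\lambda_p,\tilde\lambda_{p'})\le\Lambda^2(\lambda_p,\lambda_{p'}).
$$
Proposition 6(a) now yields (R2) and the upper bound in (R1). The lower bound in (R1) follows from (6) and Proposition 6(b).

**Proof of (R3).** Let $\hat y$ be the coordinatewise rounding of $y$ to $\{0,1\}^n$, and let $\hat b$ be its initial block. Call $\mu$ *certifying* if it gives positive mass to points for which $\hat y$ passes all checks and $\zeta(\hat b)=z_0$. By Proposition 7(b), any such point yields a satisfying assignment.

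It suffices to show that every sequence of non-certifying measures, for formulas with $n\to\infty$, satisfies
$$
\liminf\sum_p\beta_p\Lambda_n^2(\mu,\tilde\lambda_p)\ge V\Big(\min_{j\ge1}\sum_p\beta_p\|q_j-q_p\|^2-\eta\Big).\tag{7}
$$
Pass to a subsequence attaining the lower limit, which we may assume is finite. Then $\mathcal D(\mu,\tilde\lambda_1)=O(L^{-4})$.

*Step 1: truncation.* For large $n$, the measure $\tilde\lambda_1$ is supported in the ball of radius $3L$. Hence
$$
\int(|g\cdot x|-3L|g|)_+^2\,d\mu(x)\le\mathcal W^2(\mu^g,\tilde\lambda_1^g).
$$
Put $r=3L\sqrt d$. The triangle inequality in Gaussian $L^2$ gives
$$
(|x|-r)_+^2\le\mathbb E\,(|g\cdot x|-3L|g|)_+^2 .
$$
Thus the radial projection onto the ball of radius $r$ moves points by $O(L^{-4})$ in $L^2(\mu)$. Its image measure $\mu'$ satisfies $\mathcal D(\mu',\tilde\lambda_1)=O(L^{-4})$.

*Step 2: moments.* For $1\le j\le4$, let $\Psi_j(g)=\int(g\cdot x)^j\,d(\mu'-\tilde\lambda_1)$. Both measures are supported in the ball of radius $r$, so
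$$
|\Psi_j(g)|\le j(r|g|)^{j-1}\sqrt{\mathfrak m}\;\mathcal W(\mu'^g,\tilde\lambda_1^g).
$$
For a multi-index $\iota$ of order $j$, the corresponding monic Hermite polynomial satisfies
$$
\mathbb E[\Psi_j(g)\,\mathrm{He}_\iota(g)]=j!\int x^\iota\,d(\mu'-\tilde\lambda_1).
$$
By Cauchy–Schwarz, this is $O((r\sqrt d)^3L^{-4})=O(d^3/L)$. Consequently, every monomial of degree at most four in $(y,z)$ has the same integral under $\mu'$ and $\tilde\lambda_1$, up to an error
$$
O(d^3\kappa^{-4}/L)=O(n^{-9}).\tag{8}
$$

*Step 3: rounding.* We have $|y_i-\hat y_i|^4\le(y_i^2-y_i)^2$, and the latter polynomial vanishes on the support of $\tilde\lambda_1$. By (8),
$$
\|y_i-\hat y_i\|_{L^4(\mu')}=O(n^{-9/4}).
$$
In particular, $\|y_i\|_{L^4(\mu')}=O(1)$.

The failure indicator of a check is a multilinear polynomial in at most four bits. It has bounded coefficients and vanishes on the support of $\tilde\lambda_1$. By (8) and Hölder's inequality, $\hat y$ fails that check on $\mu'$-mass $O(n^{-9/4})$. There are at most $n$ checks, so all of them hold outside mass $o(1)$. Applying (8) to the polynomial $|z-\zeta(b)|^2$ similarly shows that $z-\zeta(\hat b)\to0$ in $L^2(\mu')$.

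The truncation moves $(y,z)$ by $o(1)$ in $L^2(\mu)$. It can change $\hat y$ only if it moves $y$ by at least $1/4$, or if some truncated coordinate is at distance at least $1/4$ from $\{0,1\}$. Both events have mass $o(1)$.

Outside $\mu$-mass $o(1)$, therefore, $\hat y$ passes all checks and $|z-\zeta(\hat b)|=o(1)$. Since $\mu$ is not certifying, the distance from $z$ to $B\cup\{z_1,\dots,z_P\}$ tends to zero in $\mu$-measure. The same estimates give
$$
\int\kappa^2|y|^2\,d\mu\to0,\qquad\int|z|^2\,d\mu=O(1).\tag{9}
$$

*Step 4: the limit.* Dilate $\mu$ and $\tilde\lambda_1$ by $1/L$. By (9), each is then within $\mathcal W$-distance $O(1/L)$ of its $u$-marginal. Hence the $\mathcal D$-distance between their $u$-marginals tends to zero, and $\int|u|^2d\mu$ is bounded.

The $(z,u)$-marginals of $\mu$ are therefore tight. Let $\lambda$ be a subsequential limit. By lower semicontinuity, its $u$-marginal is at $\mathcal D$-distance zero from that of $\lambda_1$, so the two marginals coincide. Together with Step 3, this shows that $\lambda$ is supported on $(B\cup\{z_1,\dots,z_P\})\times[-1,1]^8$. Inequality (6) and Proposition 6(b) prove (7). ∎

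### A.6 Three Projections: Proposition 9

**A linear system.** We may assume that all sets of the exact cover instance are nonempty. Use a binary variable $t_i$ for each set $i$, and further binary variables $s_p,s'_p$ for $0\le p\le P$. Impose the equations
$$
\sum_{i\ni e}t_i-s_0=0\quad\text{for each element }e,\qquad\sum_{p=0}^Ps_p=1,\qquad s_p-s_p'=0\quad(0\le p\le P).
$$
Call the last equations $\ell_0,\dots,\ell_P$. For $p\ge1$, setting $s_p=s'_p=1$ and all other variables to zero gives a solution. Solutions with $s_0=1$ correspond to exact covers. Write $c_{\ell x}\in\{0,\pm1\}$ for the coefficient of a variable $x$ in an equation $\ell$.

**Formal construction.** Take independent symbols $o_x$ for the variables, and $\delta_\ell,\pi_\ell^+,\pi_\ell^-$ for the equations.

For each variable $x$, start at $o_x$ and take the steps $+c_{\ell x}\delta_\ell$ for all equations containing $x$. Then take the steps $-c_{\ell x}\delta_\ell$ in the same order. This is a closed walk through distinct values, which we call the *columns* of $x$. Index its steps by $(x,\ell,\varsigma)$ with $\varsigma=\pm$.

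To a step starting at the column $v$, assign two points of the plane, its *cells*:

| | cell 0 | cell 1 |
|---|---|---|
| $c_{\ell x}=1$ | $(v,\ \pi_\ell^\varsigma)$ | $(v+\varsigma\delta_\ell,\ \pi_\ell^\varsigma-\varsigma\delta_\ell)$ |
| $c_{\ell x}=-1$ | $(v,\ \pi_\ell^\varsigma-\varsigma\delta_\ell)$ | $(v-\varsigma\delta_\ell,\ \pi_\ell^\varsigma)$ |

Cell 0 lies in the initial column of the step, and cell 1 in its final column. Call the second coordinates *rows*. The two cells have the same coordinate sum, the *diagonal* of the step. Different steps have different diagonals.

Represent a binary assignment by taking, for each step of $x$, the cell numbered by the value of $x$. Every column and every diagonal then contains exactly one point. The row $\pi_\ell^\varsigma-\varsigma\delta_\ell$ contains
$$
\sum_xc_{\ell x}\,x+\#\{x:c_{\ell x}=-1\}\tag{10}
$$
points, and the two rows of $(\ell,\varsigma)$ together contain a fixed number. Hence all solutions of the system have the same three projections.

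Conversely, consider a multiset with these projections. The diagonal of $(x,\ell,\varsigma)$ contains exactly one point, and it equals the column plus the row of that point. Comparing the symbols $\pi$ shows that the row belongs to $(\ell,\varsigma)$. So the point is one of the two cells of the step.

Each column is used once. If a step uses cell 1, the next step of the same walk must therefore use cell 1 as well. Hence the multiset represents a binary assignment, and by (10) this assignment solves the system.

**Numerical values.** The argument needs only that polynomially many nonzero linear forms in the symbols remain nonzero. These are the differences of two columns, of two rows or of two diagonals, and the expressions "diagonal minus column minus row". Let $U$ be a polynomially bounded integer exceeding the number of these forms, the number of symbols and the size of the instance.

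Put $S=U^3$ and $T=8G+4Q$. Give the symbols the target values
$$
\delta_{\ell_p}=-T,\qquad o_{s_p}=q_{p,1}+T,\qquad\pi^+_{\ell_p}=q_{p,2}-T\qquad(0\le p\le P).
$$
All other $\delta_\ell$ have target $0$. All other $o_x$ and $\pi_\ell^\pm$ have target $-10T$.

Assign the symbols one at a time, each to its target plus an element of $S^{-1}\{0,\dots,U\}$. Each form excludes at most one value, when its last symbol is assigned, so a valid choice always exists. Every cell is then within $O(1/U)$ of its target position.

Let $z_p$ be cell 1 of the step $(s_p,\ell_p,+)$. Its target is $q_p$, while cell 0 of that step has target $q_p+(T,-T)$. The target $(x_1,x_2)$ of every remaining cell satisfies either $x_1\le T+Q$ and $x_2\le-10T$, or $x_1\le-9T$ and $x_2\le Q$.

Thus all cells other than $z_0,\dots,z_P$ satisfy $x_1+kx_2\le-8G+o(1)$ for $k=2,3$, which gives (b). Let $A_p$ represent a solution with $s_p=1$. Properties (a), (c) and (d) follow from the formal construction. ∎

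### A.7 The Slit Circle: Proposition 10

Apply Proposition 9. Let $n=|A_p|$, $L=(nS)^6$ and $\omega=L^{-2/5}$. Constants may depend on $\beta$, $q$ and $G$. Directions are taken modulo sign and parametrized by their angle in $[0,\pi)$.

**The mask.** Let $I_k$ be the open arc of directions of half-width $\omega_k$ around $\theta_k$, where
$$
\omega_1=\omega_2=\omega_3=\omega,\qquad\omega_4=\omega_5=G/L .
$$
Let $\mathcal C$ be the set of points on the circle $|x|=L$ that are orthogonal to no direction in $\bigcup_kI_k$. It is a centrally symmetric union of ten closed arcs whose angular lengths are bounded below. For some constant $c>0$, its projections therefore have the following properties.

* If $\theta\notin\bigcup_kI_k$, the projection contains $[-cL,cL]$.
* If $\theta$ is at angle $\phi<\omega_k$ from $\theta_k$, the projection meets $[-cL,cL]$ exactly in the points $s$ with $|s|\ge L\sin(\omega_k-\phi)$.

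Compute a set $\mathcal M\subset L^{-3}\mathbb Z^2$ of $O(L^3)$ points within Hausdorff distance $L^{-2}$ of $\mathcal C$. Let $X_p=A_p\cup\mathcal M$ and $N=|X_p|$, and let $\mu_p$ be uniform on $X_p$. We identify multisets with their counting measures and put
$$
J(X,X')=\int_0^\pi\mathcal W^2(X^\theta,X'^\theta)\,d\theta .
$$
This is $\pi N$ times the squared sliced distance between the corresponding clouds. Set $\tau=2G/(\pi NL)$. As before, a final dilation makes the coordinates integers.

**Upper bounds.** Suppose that an interval of bounded length is contained in the projection of $\mathcal C$. Moving one extra point within this interval costs $O(L^{-2})$ in $\mathcal W^2$: shift mass along a chain of projected mask points with gaps $O(L^{-2})$. By the triangle inequality, moving $n$ extra points costs $O(n^2L^{-2})=o(1/L)$. This controls all directions outside $\bigcup_kI_k$.

For $k\le3$ and $\theta\in I_k$, Proposition 9(a) gives $\mathcal W^2(A_p^\theta,A_{p'}^\theta)=O(n\omega^2)$. These arcs contribute $O(n\omega^3)=o(1/L)$.

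For $k=4,5$ and $\theta\in I_k$, every point of $A_p$ other than $z_p$ projects into $[-R,-G]$, which the projection of $\mathcal C$ covers. The cost in this direction is at most $(\theta\cdot(z_p-z_{p'}))^2+o(1/L)$. Altogether,
$$
J(X_p,X_{p'})\le\frac{2G}L\big(\|q_p-q_{p'}\|^2+o(1)\big).\tag{11}
$$
This includes $p=0$ when an exact cover exists.

**The cost of one exposed point.** Suppose that an $N$-point multiset $X$ contains a point $x=q_j+o(1)$. Let $\theta$ be within angle $(G-4Q)/L$ of $\theta_4$ or $\theta_5$. Every point of $X_p^\theta$ other than $\theta\cdot z_p$ then has absolute value at least $4Q-o(1)$. So $\theta\cdot z_p$ is the point of $X_p^\theta$ nearest to $\theta\cdot x$. Integrating over these directions gives
$$
J(X,X_p)\ge\frac{2(G-4Q)}L\big(\|q_j-q_p\|^2-o(1)\big).\tag{12}
$$
For large $G$, inequalities (11) and (12) prove (R1) and (R2).

**Proof of (R3).** Let $X$ satisfy the hypothesis of (R3). Then $J(X,X_1)=O(1/L)$, and every $x\in X$ satisfies
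$$
\int_0^\pi\operatorname{dist}(\theta\cdot x,X_1^\theta)^2\,d\theta=O(1/L).\tag{13}
$$
In particular, $|x|\le2L$. For $k\le3$, let $I_k'$ be the middle half of $I_k$, which has length $\omega$. For $\theta\in I'_k$, the projection $X_1^\theta$ has no point with $R<|s|<L\omega/3$.

*Claim: if $x\in X$ and $|\theta\cdot x|\le R+1$ for some $\theta\in I_k'$ with $k\le3$, then $|x|\le2R+2$.*

First suppose that $2R+2<|x|\le L\omega/6$. Throughout $I'_1$ or throughout $I'_2$, we have $R+1\le|\theta\cdot x|\le L\omega/6$. The integral in (13) is then at least $\omega\gg1/L$, a contradiction.

Next suppose that $|x|>L\omega/6$. The vector $x$ is nearly orthogonal to every direction in $I_k'$. Along this arc, $\theta\cdot x$ is therefore monotone, with speed between $|x|/2$ and $2L$. On one side of the given direction it changes by at least $|x|\omega/4\ge L^{1/5}/24$.

For large $L$, it follows that $|\theta\cdot x|$ crosses $[L^{1/6},2L^{1/6}]$. The crossing takes an angle of at least $L^{1/6}/(2L)$, during which the distance to $X_1^\theta$ is at least $L^{1/6}/2$. This contributes at least $L^{-1/2}/8$ to (13), again a contradiction. The claim follows.

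Let $A=\{x\in X:|x|\le2R+2\}$. For each $k\le3$, choose $\theta\in I_k'$ with
$$
\mathcal W^2(X^\theta,X_1^\theta)=O\big(1/(L\omega)\big)=O(L^{-3/5}).
$$
An optimal matching in this direction moves every point by $O(L^{-3/10})$. By the claim, the points matched to $A_1$ belong to $A$. No point of $A$ is matched to the mask, whose projection is too far away. So $A$ is matched exactly to $A_1$.

Replacing $\theta$ by $\theta_k$ changes these projections by $O(\omega)$. Thus the projections of $A$ and $A_1$ on each of $\theta_1,\theta_2,\theta_3$ agree, point by point, up to $O(L^{-3/10})=o(1/S)$. Rounding $A$ to $S^{-1}\mathbb Z^2$ gives a multiset with exactly the three projections of $A_1$.

If this multiset contained $z_j$ for some $j\ge1$, then (12) would hold for every $p$. For large $G$ and large instances, that contradicts the hypothesis of (R3). Proposition 9(d) therefore yields an exact cover in polynomial time. ∎
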